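# Rare Regimes in Switching Latent Bandits: Nearly Instance-Optimal Estimation and the Power of Adaptive Arm Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In a switching latent bandit, a hidden Markov chain decides which of $S$ known bandit instances is active. We ask how many pulls are needed to learn its transition matrix. The guarantee of Russo et al. (2024) scales as $\pi_{\min}^{-2}$, where $\pi_{\min}$ is the smallest stationary probability, while observed states would cost only $\pi_{\min}^{-1}$. We answer the question instance by instance. We assume that the observation matrix has full column rank and positive entries, and that two states are entered from every state with probability at least $\epsilon$. The other states may be arbitrarily rare. For a fixed observation matrix and fixed $\epsilon$, Frobenius error $\eta\le\epsilon/4$ takes $1/(\eta^2\kappa)$ pulls up to polylogarithmic factors. Here $\kappa$ is the largest second moment that an arm selection strategy can give to the belief in a state, minimized over states. One algorithm attains this rate without knowing the chain. If a block of rare states is entered with probability $\gamma$ and all other transition probabilities are bounded below, the rate is $\gamma^{-\alpha}$. We characterize the exponent $\alpha$ and show that it takes every value in $(1,2]$. For every $c>0$, there is such a family where adaptive arm selection needs $O(\gamma^{-1-c})$ pulls and every non-adaptive design needs $\gamma^{-2}$, up to logarithms. Under our assumptions, the gap is never essentially more than quadratic.

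## 1 Introduction

Many decision problems move between a few regimes whose reward distributions can be learned offline, while the dynamics must be learned online. Russo et al. (2024) formalize this as the *switching latent bandit*. The observation model $O$ is known, the state is hidden, and the transition matrix $P$ is unknown. Their central tool is an estimator of $P$ that pulls pairs of arms in round-robin order and inverts $O$. For Frobenius error $\eta$, their Lemma 6.1 asks for a number of pulls of order $1/(\eta^2\pi_{\min}^2)$.

The dependence on $\pi_{\min}$ matters because the regimes of most interest, such as crashes and outages, are often the rarest. With observed states, the dependence is linear in $1/\pi_{\min}$ (Wolfer & Kontorovich, 2021). It is natural to ask whether the square is the true price of hiding the state. A second question concerns the choice of arms. Russo et al. fix it before the interaction and rank sets of arms by a singular value, which leaves open what can be gained by reacting to the rewards.

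Both questions are answered by one quantity. The stationary probability of a state $s$ is the *first* moment of the belief $b_t(s)$, and no strategy can change it. We show that the cost of learning row $s$ is governed by the *second* moment of $b_t(s)$, which does depend on the strategy. A rare state is cheap to learn when the agent is occasionally confident of being in it.

**Contributions and Outline** All results concern estimation of $P$, not regret. They assume that $O$ has full column rank and positive entries, and that two columns of $P$ are bounded below by $\epsilon$ (Section 4.1). Constants may depend on $O$ and $\epsilon$.

- For every such $P$ and every $\eta\le\epsilon/4$, the sample complexity at confidence $1-\delta$ is $\log(1/\delta)/(\eta^2\kappa)$, up to a logarithm raised to a power $O(S^2)$. The lower bound applies even to procedures tailored to $P$ (Theorem 6.1). The upper bound is attained by a single algorithm (Section 5 and Theorem 6.2).
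- For chains whose only small transition probabilities are those entering a rare block, we compute the exact polynomial rate. Its exponent ranges over all of $(1,2]$ (Theorem 6.4).
- Adaptive arm selection can give a nearly quadratic speed-up over every design fixed in advance, and no more (Theorem 6.5).
- The characterization extends to action-dependent transitions when each action's observation matrix has full column rank (Proposition 6.6).

Complete proofs are in Appendix A.

## 2 Related Works

**Estimation with a Known Observation Model** Moment estimators built on consecutive observations appear in Kontorovich et al. (2013) and Russo et al. (2024). Russo et al. (2025) extend them to POMDPs and belief-based policies, with an error inversely proportional to a minimum state probability. Mattila et al. (2017) obtain asymptotic efficiency for a fixed chain and a single sensor. Our bounds are non-asymptotic, uniform as states become rare, and optimal over adaptive choices of sensor. Our estimator is a weighted version of the pair estimator of Russo et al. (2024), and the weight plays the role of an optimal instrument (Chamberlain, 1987).

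**Limits for Hidden Markov Models** Abraham et al. (2021) determine minimax rates for two hidden states with unknown emissions. Pham et al. (2026) bound errors in transition rows by normalizing probability-weighted errors. Shekhtman et al. (2025) prove nearly instance-optimal rates for maximum likelihood from many trajectories. These works study passively collected data. The second-moment matrix of the belief appears as a sufficient coverage condition for off-policy evaluation in Zhang & Jiang (2024). We prove that its optimized diagonal is both necessary and sufficient for learning $P$. Relative entropy as a potential for filters goes back at least to Clark et al. (1999).

**Rare Signals** Fractional exponents are familiar from sparse mixture detection, where the signal grows with the sample size (Donoho & Jin, 2004). Here the emissions are fixed and the exponent comes from the persistence of a regime. The equation defining it is a controlled version of the tail equation of Kesten (1973). Castro & Tánczos (2019) show that adaptivity lowers the signal strength needed to detect a moving sparse signal, and they focus on a small-sample regime.

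## 3 Preliminaries

Distributions are row vectors, $e_s$ is the point mass at $s$, and logarithms are natural.

### 3.1 Strategies

There are $I$ arms and finitely many reward values. A *word* is a sequence $w=(a_1,r_1,\dots,a_\ell,r_\ell)$ of arms and rewards, and $w_{i:j}$ consists of its pulls $i$ through $j$. A *strategy* $\theta$ chooses each arm from the earlier rewards and a private random seed. It is *non-adaptive* if it uses only the seed. For a deterministic strategy, $w\sim\theta$ means that the arms in $w$ are those chosen by $\theta$ along $w$.

### 3.2 Markov Chains

Suppose that $P(x,1)\ge\epsilon$ and $P(x,2)\ge\epsilon$ for all states $x$, and let $\nu_0$ be uniform on $\{1,2\}$. Then, for a stochastic matrix $R$,
$$P(x,\cdot)=(1-2\epsilon)R(x,\cdot)+2\epsilon\,\nu_0. \tag{1}$$
Each transition can therefore be simulated with an independent coin. With probability $2\epsilon$ the chain *regenerates*, meaning that its next state is drawn from $\nu_0$. The stationary distribution $\pi$ is unique and satisfies $\pi(1),\pi(2)\ge\epsilon$. After $H$ steps from any start, the law of the state is within total variation $(1-2\epsilon)^H$ of $\pi$.

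## 4 Switching Latent Bandits

The hidden state $s_t\in\{1,\dots,S\}$ follows a chain with transition matrix $P$. Pulling arm $a$ in state $s$ returns reward $r$ with known probability $O((a,r),s)$. Let $\mathcal F_t$ be generated by the seed and the first $t-1$ pulls. Write $b_t$ for the law of $s_t$ given $\mathcal F_t$, and $f_t$ for its law given $\mathcal F_{t+1}$. Then
$$f_t(s)\propto b_t(s)\,O((a_t,r_t),s),\qquad b_{t+1}=f_tP .$$

**Learning objective** A *procedure* consists of a strategy, a stopping time and an estimate $\widehat P$. It is $(\eta,\delta)$-*correct* if, for every transition matrix and initial law, the probability that it stops with $\|\widehat P-P\|_F>\eta$ is at most $\delta$.

The *sample complexity* $N(P)$ is the least $n$ such that some correct procedure stops within $n$ pulls with probability at least $1-\delta$, when the chain is $P$ started from $\pi$. The procedure may be chosen with $P$ in mind. We define $N^\circ(P)$ in the same way using non-adaptive strategies, still allowing a data-dependent stopping time.

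### 4.1 Assumptions

**Assumption 4.1.** *$P$ is irreducible, and two states, labelled $1$ and $2$, satisfy $P(x,1),P(x,2)\ge\epsilon>0$ for all $x$.*

Russo et al. (2024) impose this bound on all $S$ columns for their regret analysis, which forces $\pi_{\min}\ge\epsilon$. Imposing it on two columns leaves $\pi_{\min}$ free. It is stronger than the ergodicity used in their estimation lemma.

**Assumption 4.2.** *$O$ has full column rank.* We write $G=I/\sigma_{\min}(O)$.

**Assumption 4.3.** *Every entry of $O$ is at least $\omega>0$.*

The last assumption says that no single reward rules out a state.

### 4.2 Visibility

**Definition 4.4.** For the chain started from $\pi$, let
$$\kappa_t(s)=\sup_\theta \mathbb E^\theta\big[b_t(s)^2\big],\qquad \kappa(s)=\sup_{t\ge1}\kappa_t(s),\qquad \kappa=\min_s\kappa(s).$$
We call $\kappa(s)$ the *visibility* of $s$. Restricting $\theta$ to non-adaptive strategies defines $\kappa^\circ(s)$ and $\kappa^\circ$.

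Since $b_t(s)\in[0,1]$ has mean $\pi(s)$, we have $\pi(s)^2\le\kappa^\circ(s)\le\kappa(s)\le\pi(s)$. Hence
$$\pi_{\min}^2\le\kappa^\circ\le\kappa\le\pi_{\min}. \tag{2}$$
Also, $\kappa_t(s)$ is nondecreasing in $t$. Indeed, a strategy may ignore its first pull, and conditioning on that pull can only increase the second moment. The same holds for non-adaptive strategies.

## 5 Proposed Approach

### 5.1 Transition Model Estimation

A *probe* pulls a uniformly random arm $a$, observes $r$, and records the vector $X$ equal to $I$ times column $(a,r)$ of the pseudoinverse $O^\dagger$. Since $O^\dagger O$ is the identity,
$$\mathbb E[X(s)\mid s_t=x]=\mathbf 1\{x=s\},\qquad |X(s)|\le G .$$
In particular, $G\ge1$.

A *rule* of length $H$ is a pair $(\theta,\phi)$, where $\theta$ is a deterministic strategy for $H$ pulls and $\phi$ maps words of length $H$ to $[0,1]$. A *block* run with this rule has three parts:

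1. Pull a fixed arm $H$ times and ignore the rewards.
2. Follow $\theta$ for $H$ pulls, obtaining a word $w$ and the weight $\phi=\phi(w)$.
3. Make two consecutive probes, obtaining $X$ and $X'$.

From $m$ blocks, we estimate row $s$ by
$$\widehat P(s,\cdot)=\frac1{T_s}\sum_{j=1}^m\phi_jX_j(s)X_j',\qquad T_s=\sum_{j=1}^m\phi_jX_j(s),\qquad W_s=\sum_{j=1}^m\phi_j^2 . \tag{3}$$
The error is of order $\sqrt{1+W_s}/|T_s|$, whatever the rule. Constant weights give a randomized version of the pair estimator of Russo et al. (2024). Good weights concentrate on the few blocks in which $s$ is likely to be active at the first probe.

### 5.2 Arm Selection Strategy

The ideal rule depends on $P$, so we search a finite list. A *candidate* $(\pi',P')$ is a vector in $\mathbb R^S$ and an $S\times S$ matrix, not necessarily normalized, with entries in
$$\{0\}\cup\{e^{-j/H}:0\le j\le H^2\}.$$
There are $J=(H^2+2)^{S(S+1)}$ candidates. For a word $w$ of length $H$, let
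$$D'(w)=\sum_{x_1,\dots,x_{H+1}}\pi'(x_1)\prod_{i=1}^H O((a_i,r_i),x_i)\,P'(x_i,x_{i+1}), \tag{4}$$
and let $D_s'(w)$ be the same sum restricted to $x_{H+1}=s$. The candidate's rule for state $s$ is
$$\phi(w)=\frac{D'_s(w)}{5D'(w)},\qquad \theta\in\arg\max_\theta\sum_{w\sim\theta}\frac{D_s'(w)^2}{D'(w)},$$
with the convention $0/0=0$. We compare rules through the observable *score* $y=2\phi X(s)-\phi^2$ of a block.

> **Algorithm 1: Visibility-Weighted Estimation**
>
> **Input:** $O,\epsilon,\eta,\delta$.
>
> For $m=2,4,8,\dots$:
> 1. Set $H=2\lceil\epsilon^{-1}\log m\rceil$, $J_m=(H^2+2)^{S(S+1)}$ and $\iota_m=\log(2S^2m^2/\delta)$.
> 2. For each state $s$:
>    - *Selection.* Run $\lfloor m/J_m\rfloor$ blocks with each candidate's rule. Keep a rule with the largest total score.
>    - *Estimation.* Run $m$ new blocks with that rule and compute (3).
> 3. Stop and return $\widehat P$ if every $T_s\neq0$ and $8SG^4\iota_m\sum_s(1+W_s)/T_s^2\le\eta^2$.

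## 6 Theoretical Analysis

### 6.1 Sample Complexity of Every Instance

**Theorem 6.1 (Lower bound).** *Under Assumptions 4.1 and 4.3, for $\eta\le\epsilon/4$ and $\delta<1/4$,*
$$N(P)\ge\frac{\epsilon\,\omega\log(1/(4\delta))}{24\,\eta^2\kappa},\qquad N^\circ(P)\ge\frac{\epsilon\,\omega\log(1/(4\delta))}{24\,\eta^2\kappa^\circ}.$$

The proof uses correctness only at $P$ and at one other matrix within distance $3\eta$.

**Theorem 6.2 (Upper bound).** *Under Assumption 4.2, Algorithm 1 is $(\eta,\delta)$-correct. There is an absolute constant $c_0$ with the following property. Suppose Assumptions 4.1 and 4.3 also hold, and let $m\ge2$ be a power of two such that*
$$m\ \ge\ \frac{c_0}{\epsilon\kappa}\left(\frac{S^2G^4\iota_m}{\eta^2}+G^2J_m\log\frac{8SJ_m}{\delta}\right). \tag{5}$$
*Then, from any initial law and with probability at least $1-\delta$, the algorithm stops within $40\,Sm\log(m)/\epsilon$ pulls.*

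**Corollary 6.3.** *Fix $\epsilon$ and an observation matrix satisfying Assumptions 4.2 and 4.3. There are $c,C>0$ such that, for every $P$ satisfying Assumption 4.1, every $\eta\le\epsilon/4$ and every $\delta\le1/8$,*
$$c\,x\ \le\ N(P)\ \le\ C\,x\,(\log x)^{2S^2+2S+2},\qquad x=\frac{\log(1/\delta)}{\eta^2\kappa}.$$

***Sketch of the proof.*** For the lower bound, we move a little mass in row $s$ from column $2$ to column $1$. Regeneration contracts the relative entropy between the two resulting filters, and each step injects a new discrepancy of order $\eta^2b_t(s)^2$. For the upper bound, we show that a window of logarithmic length captures a fraction of order $\epsilon$ of the visibility, and that some candidate's rule realizes it up to a constant. The score identifies such a rule, and a large total score certifies a small error. □

**Dependency on the Problem Parameters** Up to logarithms, the first term of (5) costs $S^3I^4/(\sigma_{\min}^4(O)\,\epsilon^2\eta^2\kappa)$ pulls. The large power of the logarithm comes only from the second term, which does not involve $1/\eta^2$. The two bounds match in $\kappa$, $\eta$ and $\delta$. We do not claim that they match in $S$, $I$, $\sigma_{\min}(O)$, $\omega$ or $\epsilon$.

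### 6.2 The Exponent of a Rare Regime

Split the states into a common set $\mathbb C\supseteq\{1,2\}$ and a nonempty rare set $\mathbb U$, and consider
$$P_\gamma=\begin{pmatrix}(1-\gamma)B&\gamma B'\\ A'&A\end{pmatrix},\qquad 0<\gamma\le\tfrac12 . \tag{6}$$
The matrices $B$, $B'$ and $(A'\ A)$ are fixed and stochastic, with positive entries. Let $\epsilon$ be half of their smallest entry. Assumption 4.1 then holds, and $\pi(s)\asymp\gamma$ for $s\in\mathbb U$. For this family, $\lesssim$ and $\asymp$ hide constants that do not depend on $\gamma$.

For a word of length $\ell$, define
$$p(w)=\frac1{|\mathbb C|}\sum_{x\in\mathbb C^\ell}\prod_{i<\ell}B(x_i,x_{i+1})\prod_{i\le\ell}O((a_i,r_i),x_i).$$
Define $g(w)$ in the same way with $(\mathbb U,A)$ in place of $(\mathbb C,B)$. Both equal $1$ on the empty word. Thus $\Lambda=g/p$ compares an uninterrupted rare excursion with the common dynamics. For $\beta\in[1,2]$, put
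$$M_\ell(\beta)=\max_\theta\sum_{w\sim\theta,\ |w|=\ell}p(w)\Lambda(w)^\beta,\qquad \rho(\beta)=\lim_{\ell\to\infty}M_\ell(\beta)^{1/\ell},$$
$$\alpha=\max\{\beta\in[1,2]:\rho(\beta)\le1\}.$$
Restricting $\theta$ to non-adaptive strategies defines $M^\circ_\ell$, $\rho^\circ$ and $\alpha^\circ$.

**Theorem 6.4 (Exact exponent).** *Under Assumptions 4.2 and 4.3, these quantities are well defined for the family (6), and $1<\alpha\le\alpha^\circ\le2$. As $\gamma\to0$,*
$$\frac{\gamma^{\alpha}}{\log^2(1/\gamma)}\lesssim\kappa\lesssim\gamma^{\alpha}\log^2(1/\gamma),$$
*and the same holds with $(\kappa^\circ,\alpha^\circ)$ in place of $(\kappa,\alpha)$. Hence, for fixed $\eta\le\epsilon/4$ and $\delta\le1/8$, $N(P_\gamma)$ equals $\gamma^{-\alpha}$ up to powers of $\log(1/\gamma)$.*

**A Single Rare State** Let $\mathbb U$ be one state with self-transition probability $q$, and let the rows of $B$ be equal. Write $g_a$ for the reward law of arm $a$ in the rare state, and $p_a$ for its law averaged over a row of $B$. Up to a bounded factor from the first pull, the sum defining $M_\ell$ factorizes. Therefore
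$$\rho(\beta)=q^\beta\max_a\sum_r g_a(r)^\beta p_a(r)^{1-\beta}.$$
If $\rho(2)\le1$, then $\alpha=2$. Otherwise $\alpha$ solves
$$\alpha\log(1/q)=(\alpha-1)\max_aD_\alpha(g_a\|p_a), \tag{7}$$
where $D_\alpha$ is the Rényi divergence. The solution is unique because $\log\rho$ is convex and $\rho(1)<1$.

Full rank makes the maximum in (7) positive, so for each $\alpha\in(1,2)$ some $q\in(0,1)$ solves the equation. Thus, for any admissible $O$ with $S\ge3$, *every exponent in $(1,2]$ occurs*. The arms affect the exponent through a Rényi divergence whose order depends on $q$, rather than through $\sigma_{\min}(O)$.

Coarsening the rewards can also be costly. With a single arm and $\alpha<2$, merging two reward values with different likelihood ratios strictly decreases $\rho(\alpha)$. It therefore costs a polynomial factor in $1/\gamma$.

### 6.3 The Power of Adaptive Arm Selection

**Theorem 6.5.** *Let $\eta\le\epsilon/4$ and $\delta\le1/8$.*

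*(a) Under Assumptions 4.1–4.3, $N^\circ(P)\le C\,N(P)^2\log^2(2N(P))$, where $C$ depends only on $O$ and $\epsilon$.*

*(b) For every $c\in(0,1)$, there are an observation matrix satisfying Assumptions 4.2 and 4.3 and a family (6) such that, for fixed $\eta$ and $\delta$ and as $\gamma\to0$,*
$$N(P_\gamma)\lesssim\gamma^{-1-c},\qquad N^\circ(P_\gamma)\gtrsim\frac{\gamma^{-2}}{\log^2(1/\gamma)} .$$

In the instance for (b), each rare state has one informative arm, whose reward points to the informative arm of the next step. An adaptive agent follows the pointers and accumulates evidence. A sequence fixed in advance rarely hits them. The number of states depends on $c$ but not on $\gamma$.

### 6.4 Action-Dependent Transitions

Suppose now that action $a$ has its own transition matrix $P_a$, as in the POMDPs of Russo et al. (2025). Measure error by $(\sum_a\|\widehat P_a-P_a\|_F^2)^{1/2}$. Fix an action $a_0$, and use the stationary law of $P_{a_0}$ as $\pi$ in the definitions of $N$ and $\kappa$.

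**Proposition 6.6.** *Suppose that columns $1$ and $2$ of every $P_a$ are at least $\epsilon$, that each action's observation matrix $O_a$ has full column rank and positive entries, and that $\kappa>0$. Then Corollary 6.3 holds with the exponent of $\log x$ replaced by $2IS^2+2S+2$.*

## 7 Discussion and Conclusions

Under Assumptions 4.1–4.3, the second moment of the belief plays the role for hidden chains that the stationary probability plays for observed ones. It determines the sample complexity of each instance up to logarithms, produces a continuum of polynomial rates, and measures the value of adaptive arm selection.

Three limitations remain. First, the lower bound uses two common states, and we do not characterize general ergodic chains. Second, we do not know how far the second term of (5) can be reduced. Third, Algorithm 1 enumerates candidates and plans over words, so it establishes a statistical limit rather than a practical method.

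## A Theoretical Results

### A.1 Proof of Theorem 6.1

**Lemma A.1.** *Let $0\le z\le1/4$, and obtain $Q$ from $P$ by adding $2\epsilon z(e_1-e_2)$ to row $s$. For all distributions $f,f'$,*
$$\mathrm{KL}(fP\|f'Q)\le(1-2\epsilon+6\epsilon z^2)\,\mathrm{KL}(f\|f')+12\epsilon z^2f(s)^2 .$$

*Proof.* By (1),
$$fP=(1-2\epsilon)fR+2\epsilon\nu_0,\qquad f'Q=(1-2\epsilon)f'R+2\epsilon\nu',$$
where $\nu'=\nu_0+zf'(s)(e_1-e_2)$. We have
$$\mathrm{KL}(\nu_0\|\nu')=-\tfrac12\log(1-4z^2f'(s)^2)\le3z^2f'(s)^2 .$$
Joint convexity and data processing give
$$\mathrm{KL}(fP\|f'Q)\le(1-2\epsilon)\mathrm{KL}(f\|f')+6\epsilon z^2f'(s)^2 .$$
Finally, Pinsker's inequality gives $f'(s)^2\le2f(s)^2+\mathrm{KL}(f\|f')$. □

Consider a second filter $b_t',f_t'$ that uses the same $O$ and the same data. Let $p_t$ and $p_t'$ be the laws of $r_t$ predicted by the two filters. The chain rule for the pair $(s_t,r_t)$ gives
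$$\mathrm{KL}(b_t\|b'_t)=\mathrm{KL}(p_t\|p_t')+\mathbb E\big[\mathrm{KL}(f_t\|f_t')\mid\mathcal F_t\big]. \tag{8}$$

Take $s$ with $\kappa(s)=\kappa$, take $z=\eta/\epsilon$, and let the second filter be that of $Q$. Start both chains from $\pi$. Since $P$ and $Q$ have the same support, all divergences are finite. By Lemma A.1 and (8), with expectations under $P$,
$$\mathbb E\,\mathrm{KL}(p_t\|p_t')\le\mathbb E\,\mathrm{KL}(b_t\|b'_t)-\mathbb E\,\mathrm{KL}(b_{t+1}\|b'_{t+1})+\frac{12\eta^2}{\epsilon}\mathbb E f_t(s)^2 .$$
Moreover, since $p_t(r)\ge\omega$,
$$\mathbb E[f_t(s)^2\mid\mathcal F_t]=b_t(s)^2\sum_r\frac{O((a_t,r),s)^2}{p_t(r)}\le \frac{b_t(s)^2}{\omega}.$$
Summing over $t\le n$, the relative entropy between the laws of the first $n$ pulls under $P$ and $Q$ is at most $12\eta^2n\kappa/(\epsilon\omega)$.

Suppose a correct procedure stops within $n$ pulls with probability at least $1-\delta$ under $P$. Let $\mathcal E$ be the event that it does so with $\|\widehat P-P\|_F\le\eta$. Then $\Pr_P(\mathcal E)\ge1-2\delta\ge1/2$. Since $\|P-Q\|_F=2\sqrt2\eta>2\eta$, correctness gives $\Pr_Q(\mathcal E)\le\delta$. By data processing, the relative entropy is at least $\frac12\log(1/\delta)-\log2=\frac12\log(1/(4\delta))$. This proves the first bound.

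For a non-adaptive strategy, choose $s$ with $\kappa^\circ(s)=\kappa^\circ$ and use $\mathbb E b_t(s)^2\le\kappa^\circ$. □

### A.2 Proof of Theorem 6.2 and Corollary 6.3

**Lemma A.2 (Short windows suffice).** *For even $H=2L\ge2$,*
$$\kappa(s)\le\frac2\epsilon\big(\kappa_{H+1}(s)+Se^{-\epsilon H}\big).$$

*Proof.* Let $\Phi$ be the belief in $s$ obtained by starting the filter from the uniform law and feeding it the last $L$ pulls. At the restart, its relative entropy from the true filter is at most $\log S$. By (8) and Lemma A.1 with $z=0$, the expected relative entropy contracts by $1-2\epsilon$ at each step. Hence, for every strategy and every $t>L$, Pinsker's inequality gives
$$\mathbb E(b_t(s)-\Phi)^2\le\xi:=\tfrac12e^{-\epsilon H}\log S. \tag{9}$$

By monotonicity of $\kappa_t$, it suffices to bound $\mathbb E b_t(s)^2$ for $t>H+1$. Consider the transitions out of times $u=t-2L-1,\dots,t-L-1$. With probability at least $1-e^{-\epsilon H}$, one of them is a regeneration. Condition on the first such $u$ and on everything through pull $u$.

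The remaining $\ell=t-1-u\in[L,2L]$ pulls follow some strategy on a chain started from $\nu_0$, and they determine $\Phi$. Since $\nu_0\le\pi/(2\epsilon)$, the conditional mean of $\Phi^2$ is at most $1/(2\epsilon)$ times its mean under a start from $\pi$. By (9), the latter is at most $2\kappa_{\ell+1}(s)+2\xi\le2\kappa_{H+1}(s)+2\xi$. Therefore
$$\mathbb E b_t(s)^2\le2\,\mathbb E\Phi^2+2\xi\le2e^{-\epsilon H}+\frac2\epsilon\big(\kappa_{H+1}(s)+\xi\big)+2\xi .$$
The claim follows from $\epsilon\le1/2$ and $1+\frac32\log S\le2S$. □

Fix $s$ and write $\bar\kappa=\kappa_{H+1}(s)$. For a rule, let $\mu$ be its mean score when the second part of the block starts from $\pi$. If $b$ denotes the true belief in $s$ after the word, then
$$\mu=\mathbb E[2\phi b-\phi^2]=\mathbb E b^2-\mathbb E(\phi-b)^2 .$$
Using $\phi^2\le2b^2+2(\phi-b)^2$, we obtain
$$\mu\le\bar\kappa,\qquad \mathbb E\phi^2\le4\bar\kappa-2\mu. \tag{10}$$

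**Lemma A.3 (A good candidate exists).** *Some candidate's rule has $\mu\ge\bar\kappa/125-4Se^{-\epsilon H}$.*

*Proof.* Round each entry of $(\pi,P)$ down to the grid to obtain $(\pi',P')$. Define $D$ and $D_s$ as in (4), using $(\pi,P)$. Then $\bar\kappa=\max_\theta\sum_{w\sim\theta}D_s(w)^2/D(w)$.

Call a state path *bad* if it uses an entry of $(\pi,P)$ below $e^{-H}$, and let $h(w)$ be the contribution of bad paths to $D(w)$. For every $\theta$,
$$\sum_{w\sim\theta}h(w)\le\bar h:=(H+1)Se^{-H}\le2Se^{-\epsilon H}.$$
Rounding removes the bad paths. It shrinks every other path by a factor of at most $e^{(H+1)/H}<5$. Thus
$$D'+h\le D\le5D'+h,\qquad D_s'\le D_s\le5D_s'+h .$$
By Cauchy–Schwarz,
$$\frac{D_s^2}{D}\le\frac{(5D_s'+h)^2}{D'+h}\le25\,\frac{(D_s')^2}{D'}+h .$$
So the candidate's strategy satisfies $\sum_{w\sim\theta}(D_s')^2/D'\ge(\bar\kappa-\bar h)/25$. Its mean score is
$$\mu=\sum_{w\sim\theta}(2\phi D_s-\phi^2D)\ge\frac15\sum_{w\sim\theta}\frac{(D_s')^2}{D'}-\bar h\ge\frac{\bar\kappa}{125}-2\bar h .\qquad\square$$

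**Correctness.** Fix an epoch $m$ and states $s,s'$. In the estimation stage for $s$, let
$$Z_j=X_j(s)\big(X_j'(s')-P(s,s')\big).$$
Condition on everything before the first probe of block $j$, including the hidden state $x$ at that probe. This fixes $\phi_j$. The conditional mean of $Z_j$ is $\mathbf 1\{x=s\}(P(x,s')-P(s,s'))=0$, and $|Z_j|\le2G^2$.

Apply Proposition B.1 with failure probability $\delta/(2S^2m)$. Since $\sqrt{1+W_s}\le m$, it gives
$$\Big(\sum_j\phi_jZ_j\Big)^2\le8G^4(1+W_s)\,\iota_m .$$
By a union bound, this holds for all $m,s,s'$ with probability at least $1-\delta/2$. We have $\widehat P(s,s')-P(s,s')=\sum_j\phi_jZ_j/T_s$, so the stopping condition implies $\|\widehat P-P\|_F\le\eta$. This argument makes no assumption on $P$ or on the initial law.

**Stopping.** Consider an epoch satisfying (5), and write $J=J_m$ and $\iota'=\log(8SJ/\delta)$. We have $e^{-\epsilon H}\le m^{-2}$. By (5), both $S/m^2$ and $G/m^2$ are at most $\epsilon\kappa/c_0$. For large $c_0$, Lemmas A.2 and A.3 therefore give, for each $s$,
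$$\bar\kappa\ge\epsilon\kappa/4,\qquad \mu^*:=\max_j\mu_j\ge\bar\kappa/200,$$
where $j$ now ranges over the candidates.

Put $d_j=4\bar\kappa-2\mu_j\ge2\bar\kappa$. Given everything before a block, the state at the start of its second part has a law within total variation $m^{-4}$ of $\pi$. Also $|y|\le3G\phi$. Hence the conditional mean of $y$ is within $6Gm^{-4}$ of $\mu_j$. By (10), its conditional second moment is at most $9G^2(d_j+m^{-4})\le18G^2d_j$.

By Proposition B.2, with probability at least $1-2e^{-\iota'}$, the average score $\bar y_j$ over $n$ blocks satisfies
$$|\bar y_j-\mu_j|\le6G\sqrt{d_j\iota'/n}+4G\iota'/n+6Gm^{-4}.$$
In both stages, $n\ge m/(2J)\ge c_0G^2\iota'/(8\bar\kappa)$. For large $c_0$, this yields
$$|\bar y_j-\mu_j|\le10^{-4}d_j. \tag{11}$$
The epoch contains at most $2SJ$ such averages, so (11) holds for all of them with probability at least $1-\delta/2$.

On this event, the selected rule $\hat\jmath$ satisfies
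$$(1-2\cdot10^{-4})\mu_{\hat\jmath}\ge\mu^*-8\cdot10^{-4}\bar\kappa,$$
so $\mu_{\hat\jmath}\ge\bar\kappa/250$. By (11) again, its total score $Y_s=2T_s-W_s$ in the estimation stage satisfies
$$Y_s\ge m\bar\kappa/300\ge m\epsilon\kappa/1200\ge2 .$$
Since $2T_s=(Y_s-1)+(1+W_s)$, the AM–GM inequality gives
$$\frac{1+W_s}{T_s^2}\le\frac1{Y_s-1}\le\frac{2400}{m\epsilon\kappa}.$$
By (5), the stopping condition holds. The number of pulls through this epoch is at most $4mS(2H+2)\le40Sm\log(m)/\epsilon$. This proves Theorem 6.2.

For fixed $O$ and $\epsilon$, the right side of (5) is $O(x(\log m)^{2S^2+2S+1})$. So (5) holds for some $m=O(x(\log x)^{2S^2+2S+1})$. Together with Theorem 6.1, this proves Corollary 6.3. □

### A.3 Proof of Theorem 6.4

The argument applies to adaptive and non-adaptive strategies alike. It uses only that each class is closed under concatenation and under continuation after a given word.

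**The exponent is well defined.** The entries of $A$ and $B$ are bounded below. Hence, uniformly over words,
$$p(ww')\asymp p(w)p(w'),\qquad g(ww')\asymp g(w)g(w'). \tag{12}$$
It follows that $M_{\ell+k}(\beta)\asymp M_\ell(\beta)M_k(\beta)$, uniformly in $\ell$, $k$ and $\beta\in[1,2]$. The upper bound comes from conditioning on the first $\ell$ pulls, and the lower bound from concatenating optimal strategies.

Fekete's lemma, applied in both directions, shows that $\rho$ exists and that $M_\ell(\beta)\asymp\rho(\beta)^\ell$ uniformly. Thus $\log\rho$ is a uniform limit of continuous convex functions. The row sums of $A$ are at most $1-2\epsilon$, so
$$M_\ell(1)\le(1-2\epsilon)^{\ell-1}. \tag{13}$$
Therefore $\rho(1)<1$, and $\alpha\in(1,2]$ is well defined. Since $\rho^\circ\le\rho$, we have $\alpha\le\alpha^\circ$.

Let $L=\lceil(2/\epsilon)\log(1/\gamma)\rceil$, so that $(1-2\epsilon)^L\le\gamma^4$. Take $\gamma$ small enough that $(1-\gamma)^L\ge1/2$. Every common state has belief at least $\epsilon$ at all times. By counting only paths that stay in $\mathbb C$, we get
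$$\Pr(\text{the next pulls form }w\mid\mathcal F_u)\ge\tfrac\epsilon2\,p(w) \tag{14}$$
for every $u$ and every word $w$ of length at most $L$ that is consistent with the strategy. Common states have visibility at least $\epsilon^2$, so it suffices to bound $\kappa(s)$ for $s\in\mathbb U$.

**Upper bound.** By monotonicity, take $t>L$. For $0\le k<L$, let
$$\mathcal E_k=\{s_{t-k-1}\in\mathbb C,\ s_{t-k},\dots,s_t\in\mathbb U\},\qquad z_k=\Pr(\mathcal E_k\mid\mathcal F_t).$$
Let $z_L$ be the conditional probability that $s_{t-L},\dots,s_t\in\mathbb U$. Then $b_t(s)\le\sum_{k=0}^Lz_k$ and $\mathbb E z_L^2\le\gamma^4$.

Fix $k<L$, condition on $\mathcal F_{t-k}$, and let $w$ be the word formed by the next $k$ pulls. The joint probability of $\mathcal E_k$ and $w$ is $\lesssim\gamma g(w)$. Since $z_k\le1$ and $1\le\alpha\le2$, (14) gives
$$\mathbb E z_k^2\le\mathbb E z_k^\alpha\lesssim\max_\theta\sum_{w\sim\theta}(\gamma g(w))^\alpha p(w)^{1-\alpha}=\gamma^\alpha M_k(\alpha)\lesssim\gamma^\alpha .$$
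By Cauchy–Schwarz, $\mathbb E b_t(s)^2\lesssim L^2\gamma^\alpha$.

**Lower bound.** If $\alpha=2$, use $\kappa(s)\ge\pi(s)^2\gtrsim\gamma^2$. Assume from now on that $\alpha<2$. For $x\ge1$, let $\Psi(x)$ be the supremum over strategies of the probability, under $p$, that $\Lambda(w_{1:\ell})\ge x$ for some $\ell\ge0$.

*Step 1: $\Psi(x)\gtrsim x^{-\alpha}$.* By (12) and Assumption 4.3, there is $\Gamma\ge2$ such that
$$p(ww')\le\Gamma p(w)p(w'),\qquad \Lambda(ww')\le\Gamma\Lambda(w)\Lambda(w'),$$
and such that one pull multiplies $\Lambda$ by at most $\Gamma$.

Let $x>1$ and $y\ge1$. When $\Lambda$ first reaches $x$, it is at most $\Gamma x$. For it to reach $\Gamma^2xy$, the subsequent word must have a prefix with $\Lambda\ge y$. Hence
$$\Psi(\Gamma^2xy)\le\Gamma\,\Psi(x)\Psi(y).$$
With $v=\Gamma^2x$, induction gives $\Psi(v^j)\le(\Gamma\Psi(x))^j$.

Suppose that $\Gamma\Psi(x)<v^{-\alpha}$. Then $\Gamma\Psi(x)v^\beta<1$ for some $\beta\in(\alpha,2]$, and so
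$$\sup_\ell M_\ell(\beta)\le1+\sum_{j\ge0}v^{\beta(j+1)}\Psi(v^j)<\infty .$$
This gives $\rho(\beta)\le1$, contradicting the definition of $\alpha$. Therefore $\Psi(x)\ge\Gamma^{-5}x^{-\alpha}$.

*Step 2: the threshold is reached early.* Choose a deterministic strategy for which $\Lambda$ reaches $1/\gamma$ with $p$-probability $\gtrsim\gamma^\alpha$. By (13) and Markov's inequality, the $p$-probability that $\Lambda\ge1$ at some time after $L$ is $\lesssim\gamma^4$.

Let $\mathcal W$ be the set of words of length $L$, consistent with this strategy, that have a prefix with $\gamma\Lambda\ge1$. Its $p$-probability is $\gtrsim\gamma^\alpha$. By (14), so is its probability under $P_\gamma$.

*Step 3: the belief is large on $\mathcal W$.* Fix $w\in\mathcal W$ and $\ell$ with $\gamma\Lambda(w_{1:\ell})\ge1$. Let $D_u$ be the probability of $w_{1:u}$ under $P_\gamma$ started from $\pi$. Counting paths that stay in $\mathbb U$ gives
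$$D_\ell f_\ell(\mathbb U)\gtrsim\gamma g(w_{1:\ell})\ge p(w_{1:\ell}).$$
Decomposing paths according to their last visit to $\mathbb U$ gives
$$D_\ell\lesssim p(w_{1:\ell})+\sum_{u=1}^{\ell}D_u\,f_u(\mathbb U)\,p(w_{u+1:\ell}).$$
By (14), $D_u\,p(w_{u+1:\ell})\lesssim D_\ell$. Combining the three inequalities and dividing by $D_\ell$ shows that $\sum_{u\le\ell}f_u(\mathbb U)\gtrsim1$.

For $s\in\mathbb U$, we have $b_{u+1}(s)\ge\epsilon f_u(\mathbb U)$. So $\sum_{u=1}^Lb_{u+1}(s)^2\gtrsim1/L$ on $\mathcal W$. Taking expectations gives $L\,\kappa(s)\gtrsim\gamma^\alpha/L$.

The statement about $N(P_\gamma)$ follows from Corollary 6.3. □

### A.4 Proof of Theorem 6.5

**(a)** Run Algorithm 1 without the selection stage, using a fixed arm for $\theta$ and $\phi\equiv1$. This procedure is non-adaptive, and the correctness proof is unchanged.

Now $W_s=m$, and each term of $T_s$ has conditional mean at least $\pi(s)-m^{-4}$. Suppose $m$ exceeds a large constant times $S^2G^4\iota_m/(\eta^2\pi_{\min}^2)$. Azuma's inequality then gives $T_s\ge m\pi(s)/2$ for all $s$ with probability at least $1-\delta$, and on this event the procedure stops. Hence
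$$N^\circ(P)=O(x_0\log^2x_0),\qquad x_0=\frac{\log(1/\delta)}{\eta^2\pi_{\min}^2}.$$
By Theorem 6.1 and (2), $N(P)\ge c\log(1/\delta)/(\eta^2\pi_{\min})\ge c\sqrt{x_0}$ for some $c>0$ depending on $O$ and $\epsilon$. This proves (a).

**(b)** Choose $\zeta\in(0,1)$ with $(1-\zeta)^6>2^{-c}$. Set $q=1-\zeta$, $K=\lceil1/\zeta\rceil$ and $[K]=\{1,\dots,K\}$.

*The chain.* Let $\mathbb C=\{1,2\}$ and $\mathbb U=[K]^2$. The rows of $B$ and $B'$ are uniform, the entries of $A'$ equal $(1-q)/2$, and
$$A\big((x,y),(x',y')\big)=\frac qK\Big((1-\zeta)\mathbf 1\{x'=y\}+\frac\zeta K\Big).$$

*The observation model.* The arms are $0,1,\dots,K$. Identify the rewards with $[K]\times\{0,1\}$, and let $\upsilon$ be the uniform law on them.

- Arm $a\in[K]$ has law $(1-\zeta)e_{(y,1)}+\zeta\upsilon$ in state $(a,y)$, and law $\upsilon$ in every other state.
- Arm $0$ has law $\upsilon$ in $\mathbb U$. In states $1$ and $2$, its first coordinate is uniform, and its second is an independent bit with mean $1/4$ and $3/4$, respectively.

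All entries of $O$ are positive, and $p(w)=(2K)^{-|w|}$.

To check the rank, suppose a linear combination of the columns vanishes. Summing over the rewards of one arm shows that the coefficients sum to zero, so we may subtract $\upsilon$ from every law. For arm $x\in[K]$, the vectors $e_{(y,1)}-\upsilon$, $y\in[K]$, are linearly independent. Hence all rare states have coefficient zero. Arm $0$ then shows that the two remaining coefficients are equal, so both are zero.

*Adaptive strategies.* Let $a_1=1$, and let $a_{t+1}$ be the first coordinate of $r_t$. The words whose rewards are $(y_1,1),\dots,(y_\ell,1)$ have total $p$-probability $2^{-\ell}$. For each of them, the single path $(1,y_1),(y_1,y_2),\dots,(y_{\ell-1},y_\ell)$ gives
$$g(w)\ge K^{-1}\big((1-\zeta)^3/K\big)^\ell,\qquad\text{so}\qquad\Lambda(w)\ge K^{-1}\big(2(1-\zeta)^3\big)^\ell .$$
Thus $\rho(\beta)\ge2^{\beta-1}(1-\zeta)^6>1$ for all $\beta\in[1+c,2]$. Hence $\alpha<1+c$, and Theorem 6.4 gives $N(P_\gamma)\lesssim\gamma^{-1-c}$.

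*Non-adaptive strategies.* Fix arms $a_1,\dots,a_\ell$. Let $(x_t,y_t)$ and $(x_t',y_t')$ be independent copies of the chain $A/q$ with uniform start. Expanding the square gives
$$\sum_w\frac{g(w)^2}{p(w)}=q^{2(\ell-1)}\,\mathbb E\prod_{t=1}^\ell\chi_t,$$
where
$$\chi_t=2K\sum_rO\big((a_t,r),(x_t,y_t)\big)\,O\big((a_t,r),(x'_t,y'_t)\big).$$
Always $\chi_t\le2K$, and $\chi_t=1$ unless $x_t=x_t'=a_t$.

Each $x_{t+1}$ is either $y_t$ or a fresh uniform draw, and $y_t$ is uniform and independent of $x_1,\dots,x_t$. So the $x_t$ are i.i.d. uniform, and likewise the $x_t'$. It follows that
$$\mathbb E\prod_{t=1}^\ell\chi_t\le\mathbb E\prod_{t=1}^\ell\big(1+2K\,\mathbf 1\{x_t=x_t'=a_t\}\big)=(1+2/K)^\ell .$$
Therefore $\rho^\circ(2)\le(1-\zeta)^2(1+2\zeta)<1$, and $\alpha^\circ=2$. Theorems 6.4 and 6.1 give $N^\circ(P_\gamma)\gtrsim\gamma^{-2}/\log^2(1/\gamma)$. □

### A.5 Proof of Proposition 6.6

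Now $b_{t+1}=f_tP_{a_t}$, and (1) holds for every action with the same $\nu_0$. The sequence $\kappa_t(s)$ remains nondecreasing, because the ignored first pull can use $a_0$.

For the lower bound, perturb row $s$ of one matrix $P_a$. Lemma A.1 applies at every step, with $z=0$ when another action is used. The rest of Section A.1 is unchanged.

For the upper bound, modify Algorithm 1 as follows.

- The first part of each block uses $a_0$.
- A candidate consists of one vector and $I$ matrices, so $J_m=(H^2+2)^{IS^2+S}$. In (4), step $i$ uses $P'_{a_i}$.
- Both stages are run for each pair $(s,a)$, and the stopping rule sums over these pairs.
- The first probe plays $a$ and records column $r$ of $O_a^\dagger$. The second does the same with $a_0$. We set $G=\max_a1/\sigma_{\min}(O_a)$.
- The confidence parameter $\delta$ is replaced by $\delta/I$.

The proof of Lemma A.2 uses only (1), monotonicity and $\pi\ge2\epsilon\nu_0$, so it still applies. In Lemma A.3, each step uses an entry below $e^{-H}$ with conditional probability at most $Se^{-H}$, whatever the action, so the bound on bad paths still holds. The variable $X(s)(X'(s')-P_a(s,s'))$ is centered as before. The correctness and stopping arguments then go through, with the constant in (5) and the number of pulls each multiplied by $I$. □

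## B Deviation Inequalities

**Proposition B.1** (Abbasi-Yadkori et al., 2011, Theorem 1, in dimension one). *Let $(Z_j)$ be martingale differences with $|Z_j|\le R$, and let $(\phi_j)$ be predictable. Put $W=\sum_{j\le m}\phi_j^2$. With probability at least $1-\delta$,*
$$\Big(\sum_{j\le m}\phi_jZ_j\Big)^2\le2R^2(1+W)\log\frac{\sqrt{1+W}}\delta .$$

**Proposition B.2** (Freedman, 1975). *Let $Z_1,\dots,Z_n$ be martingale differences with $|Z_j|\le R$ and conditional variances at most $v$. For every $\iota>0$, with probability at least $1-2e^{-\iota}$,*
$$\Big|\frac1n\sum_{j\le n}Z_j\Big|\le\sqrt{\frac{2v\iota}n}+\frac{2R\iota}{3n}.$$
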